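\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Cobweb Cycles in MFGs for Partially Reversible Investment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the mean-field game (MFG) of partially reversible investment of Cao and Guo, the price is computed from the long-run distribution of production, and the solution is obtained under a contraction condition $k<1$. We compute the price from the current distribution instead, and ask whether it can cycle. It cannot if $k\le1$. For every $k>1$ it does, for suitable parameters and a suitable initial distribution. More precisely, suppose that an explicit tail exponent $\eta$ lies in $(1/2,1)$, and hold $k>1/(2\eta-1)$ fixed. If investment is close enough to irreversible, some initial distribution admits an equilibrium whose price is close to a square wave, with explicit levels and an explicit asymptotic period. When the revenue exponent is $1/2$ the game is Lasry--Lions monotone, and this cycle is the only equilibrium from its initial distribution.
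\end{abstract}

\section{Introduction}

Partially reversible investment is one of the best understood problems of singular control. A company buys capacity at the unit cost $p$, sells it at the lower price $p(1-\lambda)$, and optimally keeps it between two thresholds \cite{GP}. Cao and Guo \cite{CG} turned this problem into an explicitly solvable mean-field game (MFG). Capacity is a controlled geometric Brownian motion with drift $\delta$ and volatility $\gamma$, the revenue is $c\rho x^\alpha$, and the price is $\rho=a_0-a_1\E[x_\infty^{1-\alpha}]$.

Games in which singular controls interact through a long-run distribution have since been studied for general diffusions \cite{CDF}, with regime switching \cite{ABF,DFT}, and with constrained intervention times \cite{FLRS}. Time-dependent interactions are treated on a finite horizon in \cite{FH,CDGL}. These works do not decide whether an industry whose price clears the market at each date must become stationary.

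The solution in \cite{CG} suggests a specific form of this question. It is the fixed point of an affine map $\rho\mapsto a_0-k\rho$, where $k$ is an explicit constant, and it is obtained under the assumption $k<1$. The assumption looks superfluous, since the fixed point $\rho^*=a_0/(1+k)$ exists for every $k>0$. On the other hand, $k<1$ is the stability condition of the cobweb theorem \cite{Ez}, in which producers with a production lag extrapolate the last price. The companies of \cite{CG} are rational and adjust instantly. Does the condition $k<1$ nevertheless say something about their market?

\paragraph{Our work.}
We show that it does. We keep the model of \cite{CG} and replace the long-run price by the spot price $\rho_t=a_0-a_1\E[x_t^{1-\alpha}]$. Throughout, prices are continuous and bounded away from zero. A comparison argument shows that there is no cycle if $k\le1$ (Theorem \ref{thm:sub}).

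The main result, Theorem \ref{thm:main}, goes in the opposite direction. Suppose that
\begin{equation}\label{eq:hyp}
\eta:=\frac{1-2\delta/\gamma^2}{1-\alpha}\in\Big(\frac12,1\Big),\qquad k>\frac1{2\eta-1},
\end{equation}
and let $\lambda\uparrow1$, adjusting $a_1$ so that $k$, and hence $\rho^*$, stays fixed. Then, for every discount rate $r>\delta$ and all $\lambda$ close to $1$, some initial distribution admits a periodic equilibrium. Asymptotically, its price alternates between
\begin{equation}\label{eq:levels}
\rho_\pm=\frac{a_0}{1+ke^{\mp2\eta w}},\qquad\text{where $w>0$ solves}\quad \sinh w=k\sinh\big((2\eta-1)w\big),
\end{equation}
and each phase lasts $T=\log y_0/(\gamma^2/2-\delta)$, where $y_0$ is the ratio of the two thresholds in \cite{CG}. There are also cycles with periods close to $2T/3$, $2T/5$, and so on.

Since $\eta$ can be taken close to $1$, the bound $k\le1$ is optimal for every $\alpha$ (Corollary \ref{cor:sharp}). For fixed $\eta$, the threshold in \eqref{eq:hyp} is sharp in a local and asymptotic sense (Proposition \ref{prop:local}). Finally, \eqref{eq:hyp} allows $\alpha=1/2$, where the game is monotone in the sense of Lasry and Lions \cite{LL}. The cycle is then the unique equilibrium from its initial distribution (Corollary \ref{cor:mono}).

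The reason is that the distribution of capacities creates a lag. Between the thresholds, $x^{1-\alpha}$ has a truncated Pareto law with exponent $\eta$. When $0<\eta<1$, supply is dominated by the few companies near the upper threshold. Their size responds to the present price. Their number was decided at the lower threshold, about $T$ units of time earlier. Supply is therefore roughly proportional to $\rho_{t-T}^{\eta}\rho_t^{1-\eta}$, and market clearing becomes
\begin{equation}\label{eq:cobweb}
\rho_t\approx a_0-k\,\rho_{t-T}^{\eta}\,\rho_t^{1-\eta}.
\end{equation}
Formally, at $\eta=1$ this is the fixed-point iteration of \cite{CG}, carried out in real time.

\paragraph{Convergence and cycles in earlier work.}
For an investment MFG with quadratic costs, \cite{CFFG} proves monotone convergence to the stationary state. For monotone or mildly non-monotone second-order MFGs with locally uniformly convex Hamiltonians, \cite{CP,CiP} prove turnpike theorems with zero or small discount. The periodic solutions of second-order MFGs in \cite{CN}, and the oscillating solutions in \cite{Ci}, are obtained by bifurcation and rely on a non-monotone coupling. We know of no earlier cycle in the model of \cite{CG}.

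In economics, cycles are known in concave multisector growth models with discounting \cite{BN} and in models with a postulated time to build \cite{AZ}. The slow adjustment of Pareto tails is studied in \cite{GLLM,Lu}. Square waves generated by a two-cycle of a map are classical for delay and integral equations \cite{MPN,CDMP}, and this theory guides Section \ref{sec:cycles}. Here the delay has to be derived, and it is coupled to a forward-looking free boundary problem on a much shorter time scale.

\paragraph{Outline of the paper.}
Section \ref{sec:setup} formulates the game. Section \ref{sec:supply} reduces it to an equation for the price and treats $k\le1$. Section \ref{sec:delay} makes \eqref{eq:cobweb} precise. Section \ref{sec:cycles} constructs the cycles.

\section{Problem formulation}\label{sec:setup}

\subsection{Preliminary: the stationary game}

Let $c,p,a_0,a_1,\gamma>0$, $\alpha,\lambda\in(0,1)$ and $r>\delta>0$. (The last condition is weaker than the condition $r>2\delta+\gamma^2$ of \cite{CG}.) Let $W$ be a Brownian motion, and let $x_{0-}\sim\mu_0$ be positive, integrable and independent of $W$. Capacity follows
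\[
dx_t=x_t(\delta\,dt+\gamma\,dW_t)+d\xi_t^+-d\xi_t^-.
\]
The set $\mathcal U$ of admissible controls consists of the pairs $\xi=(\xi^+,\xi^-)$ of nondecreasing c\`adl\`ag processes, adapted to the filtration of $(x_{0-},W)$, such that $\xi^\pm_{0-}=0$, $x\ge0$ and $\E\int_0^\infty e^{-rt}d\xi_t^+<\infty$. Under a price path $\rho$, the profit is
\[
J(\xi;\rho)=\E\int_0^\infty e^{-rt}\big[c\rho_tx_t^\alpha\,dt-p\,d\xi_t^++p(1-\lambda)\,d\xi_t^-\big].
\]
With $Z_t=\exp((\delta-\gamma^2/2)t+\gamma W_t)$ we have
\begin{equation}\label{eq:linear}
x_t=Z_t\Big(x_{0-}+\int_{[0,t]}Z_v^{-1}(d\xi_v^+-d\xi_v^-)\Big).
\end{equation}
By Fubini's theorem, $\E\int_0^\infty e^{-rt}(x_t\,dt+d\xi_t^-)<\infty$ for every $\xi\in\mathcal U$.

Put $\beta=1-\alpha$. We use the following facts from \cite{GP,CG}. Under a constant price $\rho>0$, the value function is a $C^2$ solution of the Hamilton--Jacobi--Bellman (HJB) equation. Its derivative equals $p$ below a threshold $\rho^{1/\beta}x_b$, equals $p(1-\lambda)$ above a threshold $\rho^{1/\beta}x_s$, and lies strictly between these values in between. Here $0<x_b<x_s<\infty$ do not depend on $\rho$, and reflection at the thresholds is optimal. Under the stationary law, $\E[x_\infty^\beta]=K\rho$, where
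\[
K=\int_{x_b}^{x_s}x^{\beta+2\delta/\gamma^2-2}dx\Big/\int_{x_b}^{x_s}x^{2\delta/\gamma^2-2}dx.
\]
We set
\[
k=a_1K,\qquad \rho^*=\frac{a_0}{1+k},\qquad y_0=\frac{x_s}{x_b}.
\]
The contraction condition of \cite{CG} is $k<1$.

\subsection{Formulation of the MFG with a spot price}

\begin{defn}\label{def:sol}
A solution with initial distribution $\mu_0$ is a control $\xi\in\mathcal U$ together with a continuous function $\rho$ on $[0,\infty)$, with $\inf\rho>0$, such that
\begin{enumerate}
\item $\xi$ maximizes $J(\cdot\,;\rho)$ over $\mathcal U$;
\item $\rho_t=a_0-a_1\E[x_t^\beta]$ for all $t\ge0$.
\end{enumerate}
A solution is a cycle if $t\mapsto(\rho_t,\mathrm{Law}(x_t))$ is periodic and $\rho$ is not constant.
\end{defn}

The equilibrium of \cite{CG}, started from its stationary law, is a solution. We work with the logarithmic variables
\[
q=\log\rho,\qquad z_t=\beta\log(x_t/x_b),\qquad L=\beta\log y_0,\qquad Y_t=\beta\log Z_t=-\nu t+\sigma W_t,
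\]
where $\nu=\beta(\gamma^2/2-\delta)$ and $\sigma=\beta\gamma$. Note that $\eta=2\nu/\sigma^2$. We extend $q$ to an element of $C_b(\R)$, periodically in the case of a cycle, and we extend $Y$ to a two-sided Brownian motion with drift. The supremum norm is $\|\cdot\|$, and $\omega_F(h)=\sup_{|t-t'|\le h}|F(t)-F(t')|$.

\section{Reduction to an equation for the price}\label{sec:supply}

\subsection{Supply under a given price path}

\paragraph{Step 1. The control problem.}
Fix $q\in C_b(\R)$ and put $c_1=c\alpha x_b^{-\beta}$. As in \cite{DAF}, we obtain the marginal value of capacity from a stopping game. Let
\begin{multline*}
u[q](t,z)=\inf_{\tau_1}\sup_{\tau_2}\E\Big[c_1e^{-z}\int_0^{\tau}e^{-rv+q(t+v)}Z_v^\alpha\,dv\\
+e^{-r\tau}Z_\tau\big(p\one_{\{\tau_1<\tau_2\}}+p(1-\lambda)\one_{\{\tau_2\le\tau_1\}}\big)\Big],
\end{multline*}
where $\tau=\tau_1\wedge\tau_2$ and the last term is zero if $\tau=\infty$. After the change of measure with density $e^{-\delta t}Z_t$, this is a game with constant obstacles for the operator
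\[
\mathcal L=\tfrac12\sigma^2\partial_{zz}+\beta(\delta+\tfrac12\gamma^2)\partial_z-(r-\delta).
\]
We use the classical characterization of its value \cite{BF,BL}. The function $u=u[q]$ takes values in $[p(1-\lambda),p]$, belongs to the parabolic Sobolev space $W^{1,2}_{d,\mathrm{loc}}$ for every $d<\infty$, and is the only such function for which, almost everywhere,
\begin{equation}\label{eq:vi}
(\partial_t+\mathcal L)u+c_1e^{q(t)-z}\ \begin{cases}\le0&\text{on }\{u<p\},\\ \ge0&\text{on }\{u>p(1-\lambda)\}.\end{cases}
\end{equation}
In particular $u$ and $\partial_zu$ are continuous. (The infinite horizon is reached as a limit: the finite-horizon values converge locally uniformly, and the interior estimates do not depend on the horizon.)

The function $u$ is nonincreasing in $z$. Define the expansion boundary $b=b[q]$ and the contraction boundary $L+s$, where $s=s[q]$, by
\[
\{z:p(1-\lambda)<u(t,z)<p\}=\big(b(t),\,L+s(t)\big).
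\]
For $q=0$, the derivative of the value function of Section \ref{sec:setup} satisfies \eqref{eq:vi}. Between the thresholds this follows by differentiating the HJB equation. The inequalities hold at the thresholds because the derivative has an extremum there, and they extend outwards because $e^{-z}$ is monotone. Hence $b[0]=s[0]=0$.

\begin{lem}\label{lem:walls}
Let $r_\alpha=r-\alpha\delta+\alpha\beta\gamma^2/2>0$. For $q,\tilde q\in C_b(\R)$,
\begin{equation}\label{eq:comp}
e^{s[q](t)-s[\tilde q](t)}\le\sup_{R>0}\frac{\int_0^Re^{-r_\alpha v+q(t+v)}dv}{\int_0^Re^{-r_\alpha v+\tilde q(t+v)}dv}.
\end{equation}
Consequently $s[q]$ is continuous in $t$ and nondecreasing in $q$, $s[q+a]=s[q]+a$ for constants $a$, $\inf q\le s[q]\le\sup q$, and $\omega_{s[q]}\le\omega_q$. If $\|q\|,\|\tilde q\|\le M$ and $R\ge1$, then
\begin{equation}\label{eq:local}
|s[q](t)-s[\tilde q](t)|\le\sup_{[t,t+R]}|q-\tilde q|+C_Me^{-r_\alpha R},
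\end{equation}
where $C_M$ does not depend on $\lambda$. The same statements hold for $b$.
\end{lem}

\begin{proof}
The process $N_v=e^{(r_\alpha-r)v}Z_v^\alpha$ is a positive martingale. For a bounded stopping time $\tau$,
\[
\E\int_0^\tau e^{-rv+q(t+v)}Z_v^\alpha\,dv=\E\Big[N_\tau\int_0^\tau e^{-r_\alpha v+q(t+v)}dv\Big].
\]
Let $e^a$ be the right side of \eqref{eq:comp}. The expectation above is then at most $e^a$ times the one for $\tilde q$, and by monotone convergence this holds for all stopping times. Thus $u[q](t,z+a)\le u[\tilde q](t,z)$. Comparison with the zero function shows that the boundaries are finite, and \eqref{eq:comp} follows for both of them. Splitting the integrals in \eqref{eq:comp} at a fixed time gives \eqref{eq:local}. The other claims follow from \eqref{eq:comp} and \eqref{eq:local}, because $b$ and $s$ commute with time shifts.
\end{proof}

The boundaries are continuous and do not meet, so reflection between them is well defined and the pushing processes are finite \cite{BKR}.

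\begin{lem}\label{lem:opt}
Under the price $\rho=e^q$, the unique optimal state process is obtained by reflecting $z_{0-}+Y$ at $b$ and $L+s$, after an initial jump to the nearest point of $[b(0),L+s(0)]$. It satisfies
\begin{equation}\label{eq:foc}
e^{-rt}Z_tu(t,z_t)=\E\Big[\int_t^\infty c_1e^{-rv+q(v)-z_v}Z_v\,dv\,\Big|\,\mathcal F_t\Big].
\end{equation}
\end{lem}

\begin{proof}
Let $z$ be the reflected process and $\xi$ its control. We first check that $z$ spends no time on the boundaries. If $z_t=b(t)$, then $Y_t-Y_{t-h}\le b(t)-b(t-h)$ for all small $h$. A function has an infinite one-sided derivative only on a null set \cite[Ch.~IX]{Sa}. So for almost every $t$ the right side is $O(h)$ along a deterministic sequence $h\downarrow0$, and Blumenthal's zero-one law gives $\PP(z_t=b(t))=0$. The upper boundary is treated in the same way.

The function $(\partial_t+\mathcal L)u$ is locally bounded and equals $-c_1e^{q-z}$ between the boundaries, while $\partial_zu$ vanishes on them. Apply It\^o's formula to mollifications of $u$ and pass to the limit. With $\Lambda_t=u(t,z_t)$, we find that
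\[
e^{-rt}Z_t\Lambda_t+\int_0^tc_1e^{-rv+q(v)-z_v}Z_v\,dv
\]
is a local martingale. Since $z$ and $\Lambda$ are bounded and $r>\delta$, this gives \eqref{eq:foc}.

We have $\Lambda=p$ when $\xi^+$ increases and $\Lambda=p(1-\lambda)$ when $\xi^-$ increases. By the product rule, the bounded process $e^{-rt}x_t(\Lambda_t-p(1-\lambda))$ has differential $p\lambda e^{-rt}d\xi_t^++O(e^{-rt})\,dt$, up to a local martingale. Hence $\xi\in\mathcal U$. For any $\tilde\xi\in\mathcal U$, the concavity of $x^\alpha$, \eqref{eq:linear} and \eqref{eq:foc} give
\[
J(\tilde\xi;\rho)-J(\xi;\rho)\le\E\int_0^\infty e^{-rt}\big[(\Lambda_t-p)\,d(\tilde\xi^+-\xi^+)_t+(p(1-\lambda)-\Lambda_t)\,d(\tilde\xi^--\xi^-)_t\big]\le0.
\]
The first inequality is strict unless the two state processes agree.
\end{proof}

For $q=0$, \eqref{eq:foc} at the two thresholds gives $p\le c_1/(r-\delta)$ and $p(1-\lambda)\ge c_1e^{-L}/(r-\delta)$. Thus $L\ge-\log(1-\lambda)$, and $L\to\infty$ as $\lambda\uparrow1$.

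\paragraph{Step 2. The distribution of capacity.}
We use a pathwise form of Siegmund's duality \cite{Si}. Given $t,y\in\R$, define the backward path and its exit times by
\begin{gather*}
\chi_v=y-(Y_t-Y_{t-v}),\\
\tau_b=\inf\{v\ge0:\chi_v<b(t-v)\},\qquad \tau_s=\inf\{v\ge0:\chi_v\ge L+s(t-v)\}.
\end{gather*}

\begin{lem}\label{lem:dual}
Let $z$ be the reflected process, started at time $t_0$. On the event $\{\tau_b\wedge\tau_s<t-t_0\}$, we have $z_t>y$ if and only if $\tau_b<\tau_s$.
\end{lem}

\begin{proof}
The gap $z_{t'}-\chi_{t-t'}$ increases in $t'$ only when $z$ is at the lower boundary, and decreases only when $z$ is at the upper one. If $\tau_b<\tau_s$, the gap is positive at some time after which $\chi_{t-t'}$ stays strictly below the upper boundary. It cannot then decrease to zero. If $\tau_s<\tau_b$, the gap is nonpositive at $t-\tau_s$, and afterwards $\chi_{t-t'}\ge b(t')$. It cannot then become positive.
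\end{proof}

Once the oscillation of $Y$ on $[t_0,t]$ exceeds $L+2\|q\|$, the lemma determines $z_t$ without reference to $t_0$ or to the initial state. So there is a unique reflected process $(z_t)_{t\in\R}$ on the whole line, and it is adapted to the past increments of $Y$. For this process, define the normalized supply
\begin{equation}\label{eq:S}
\cS[q](t)=\frac{\E[x_t^\beta]}K=\frac1{K_0}\int_\R e^y\,\PP_{t,y}(\tau_b<\tau_s)\,dy,\qquad K_0=Kx_b^{-\beta}.
\end{equation}
By Lemmas \ref{lem:walls} and \ref{lem:dual}, $\cS$ is nondecreasing and commutes with time shifts, $\cS[0]=1$, and $\cS[q+a]=e^a\cS[q]$. If two pairs of boundaries differ by at most $a$ on $[t-R,t]$, the corresponding values of $z_t$ differ by at most $a$, outside an event whose probability vanishes as $R\to\infty$. Therefore, for fixed $\lambda$ and $\|q\|,\|\tilde q\|\le M$,
\begin{equation}\label{eq:Slocal}
|\cS[q](t)-\cS[\tilde q](t)|\le C\sup_{[t-R,t+R]}|q-\tilde q|+\varepsilon_R,\qquad\lim_{R\to\infty}\varepsilon_R=0.
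\end{equation}

For any initial distribution, the optimal process satisfies $\E[x_t^\beta]-K\cS[q](t)\to0$ as $t\to\infty$. Hence the price of a cycle solves
\begin{equation}\label{eq:price}
e^q=a_0-k\,\cS[q]\quad\text{on }\R.
\end{equation}
Conversely, every nonconstant periodic solution $q\in C_b(\R)$ of \eqref{eq:price} gives a cycle. One takes for $\mu_0$ the law of $x_0$ for the process on the whole line, which has compact support in $(0,\infty)$.

\subsection{Comparison with the stationary game}

\begin{thm}\label{thm:sub}
If $k<1$, every solution satisfies $\rho_t\to\rho^*$. If $k\le1$, there is no cycle.
\end{thm}

\begin{proof}
Let $\underline\rho$ and $\overline\rho$ be the lower and upper limits of $\rho_t$ as $t\to\infty$. By monotonicity and \eqref{eq:Slocal}, all limit points of $\cS[q](t)$ lie in $[\underline\rho,\overline\rho]$. Thus $\overline\rho\le a_0-k\underline\rho$ and $\underline\rho\ge a_0-k\overline\rho$. For $k<1$ this forces $\underline\rho=\overline\rho=\rho^*$.

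Now consider a cycle, and put $a=\max q$. Given $t$, choose $t_1<t$ with $q(t_1)<a$. Then $s[q](t_1)<a$ by \eqref{eq:comp}. With positive probability, the backward path from $y=a+L/2$ stays in $(a,a+L)$ up to time $t-t_1$, lies above $L+s[q](t_1)$ at that time, and later leaves $(a,a+L)$ through its lower end. On this event $z_t\le y<z_t^a$, where $z^a$ is the process for the constant price $e^a$. Since always $z_t\le z_t^a$, we get $\cS[q](t)<\max\rho$. Also $\cS[q]\ge\min\rho$. So \eqref{eq:price} gives $\max\rho-\min\rho<k(\max\rho-\min\rho)$, and $k>1$.
\end{proof}

\section{Approximation of supply by a delay}\label{sec:delay}

In this section $0<\eta<1$, so $\nu>0$. We let $\lambda\uparrow1$ and consider $q\in C_b(\R)$ with $\|q\|\le M$. Constants $C$ may depend on $M$ but not on $\lambda$. Terms $o(1)$ tend to zero uniformly in $t$ and $q$.

Let $\hat\PP_{t,y}$ be the law under which the backward path $\chi$ has drift $-\nu$ instead of $\nu$, so that it is distributed as $y+Y$. By Girsanov's theorem,
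\begin{equation}\label{eq:girs}
\PP_{t,y}(\tau_b<\tau_s)=e^{-\eta y}\,\hat\E_{t,y}\big[e^{\eta b(t-\tau_b)};\,\tau_b<\tau_s\big],\qquad y\ge b(t).
\end{equation}
We attach one factor to each boundary:
\[
\cB[q](t)=\hat\E_{t,L}\big[e^{\eta b[q](t-\tau_b)}\big],\qquad
\cC[s](t)=\frac1\eta\,\E\exp\Big((1-\eta)\min_{v\ge0}\big(s(t-v)-Y_v\big)\Big).
\]
Since $\max_{v\ge0}Y_v$ is exponential with rate $\eta$, we have $\cC[0]=1$.

\begin{lem}\label{lem:factor}
For $\lambda$ close to $1$, the function $\cB[q]$ has Lipschitz constant at most $C/\sqrt L$, and $q\mapsto\cB[q]$ is continuous for locally uniform convergence on $\{\|q\|\le M\}$. Moreover,
\[
\cS[q]=\cB[q]\;\cC[s[q]]+o(1).
\]
\end{lem}

\begin{proof}
Put $\psi(t,y)=\hat\E_{t,y}[e^{\eta b(t-\tau_b)}]$. Let $\ell_d$ be the inverse Gaussian density of the hitting time of $-d$ by $Y$. It has mean $d/\nu$, it is unimodal, and $\|\ell_d'\|_{L^1}=2\max\ell_d\le C/\sqrt d$ for $d\ge1$. The strong Markov property gives $\psi(\cdot,y+d)=\ell_d*\psi(\cdot,y)$ for $y\ge M+1$. Taking $y=M+1$ shows that $\psi$ is $C/\sqrt L$-Lipschitz in $t$ on $\R\times[L/2,\infty)$. The same identity then shows that it is $C/\sqrt L$-Lipschitz in $y$ there.

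If $q_n\to q$ locally uniformly, then so do the boundaries, by \eqref{eq:local}. Hence the times $\tau_b$ converge whenever the limiting map $y\mapsto\tau_b$ is continuous at $y$. This map is monotone, so this happens almost surely for almost every $y$. Thus $\psi_n(t,y)\to\psi(t,y)$ for almost every $y$. The Lipschitz bounds give convergence at $y=L$, locally uniformly in $t$.

By \eqref{eq:S} and \eqref{eq:girs},
\[
K_0\cS[q](t)=e^{b(t)}+e^{(1-\eta)L}\int_{b(t)-L}^{s(t)}e^{(1-\eta)y}\,\hat\E_{t,L+y}\big[e^{\eta b(t-\tau_b)};\tau_b<\tau_s\big]dy.
\]
The expectation is bounded by $e^M$, and it equals
\[
\psi(t,L+y)-\hat\E_{t,L+y}\big[\psi(t-\tau_s,L+s(t-\tau_s));\,\tau_s<\tau_b\big].
\]
Represent $\chi$ as $L+y+Y$, with $y$ in a bounded set. If $\tau_s$ is finite, it is at most the last time at which $Y\ge-2M$. On the other hand, $\tau_b\to\infty$ in probability, uniformly in $t$ and $q$. By the Lipschitz bounds, the expectation is therefore $\cB[q](t)\,\hat\PP_{t,L+y}(\tau_s=\infty)+o(1)$.

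Now $\tau_s=\infty$ means that $y<\min_v(s(t-v)-Y_v)$. So the integral equals $\frac\eta{1-\eta}\cB[q](t)\,\cC[s](t)+o(1)$. The case $q=0$ gives $K_0\sim\frac\eta{1-\eta}e^{(1-\eta)L}$, and the claim follows.
\end{proof}

The hitting time of $-L$ by $Y$ has mean and standard deviation
\[
T=\frac L\nu=\frac{\log y_0}{\gamma^2/2-\delta},\qquad D=\sigma\sqrt{L/\nu^3}.
\]
Note that $T/D=\sqrt{\eta L/2}\to\infty$. Let $g$ be the standard Gaussian density. The next lemma, with $\zeta=0$, is the precise form of the supply formula in \eqref{eq:cobweb}.

\begin{lem}\label{lem:scales}
Let $q=\bar q+q_1$ with $q_1=\log(1+\zeta)$, where $\zeta$ is continuous, $\|\zeta\|\le1/2$, $\|\bar q\|\le M$, and $\bar q$ is $M/\sqrt L$-Lipschitz. Then
\begin{align}
\cB[q](t)&=\int_\R g(v)\,e^{\eta\bar q(t-T-Dv)}dv+O(\|\zeta\|)+o(1),\label{eq:slow}\\
\cS[q]&=\cB[q]\,e^{(1-\eta)\bar q}\,\cC[s[q_1]]+o(1).\label{eq:fast}
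\end{align}
\end{lem}

\begin{proof}
Apply \eqref{eq:local} to $q$ and $\bar q(t)+q_1$, with $R=L^{1/4}$. This gives $s[q]=\bar q+s[q_1]+o(1)$ and $b[q]=\bar q+O(\|\zeta\|)+o(1)$. The minimum in $\cC$ is attained before the last time at which $Y\ge-C$, so \eqref{eq:fast} follows from Lemma \ref{lem:factor}.

Under $\hat\PP_{t,L}$, the time $\tau_b$ lies between the hitting times of $-L+C$ and $-L-C$ by $Y$. So $(\tau_b-T)/D$ converges in law to a standard Gaussian variable, uniformly in $t$ and $q$. The functions $v\mapsto e^{\eta\bar q(t-T-Dv)}$ are uniformly bounded and Lipschitz, and \eqref{eq:slow} follows.
\end{proof}

Solutions of \eqref{eq:price} are not known in advance to vary slowly, so we must control oscillations on time scales of order one and below. The first estimate will take the place of compactness.

\begin{lem}\label{lem:mod}
For $0<h\le1$, we have $\omega_{\cS[q]}(h)\le C\sqrt h+C\big(\omega_q(1)+o(1)\big)\,\omega_q(h)$, where $o(1)$ does not depend on $h$.
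\end{lem}

\begin{proof}
Put $a=\omega_q(h)$ and $\Delta=\max_{t\le t'\le t+h}|Y_{t'}-Y_t|$. Let $d$ be the distance from $z_t$ to the nearer boundary. The process $z-Y$ increases only when $z$ is at the lower boundary, so its net increase over $[t,t+h]$ is at most $(a+\Delta-d)^+$. The same bound holds for its net decrease. Hence $|z_{t+h}-z_t|\le2\Delta+a\one_{\{d<a\}}$. Since $\Delta$ is independent of $z_t$,
\[
|\cS[q](t+h)-\cS[q](t)|\le C\sqrt h+Ca\,K_0^{-1}\E[e^{z_t};\,d<a].
\]
The lower boundary contributes $O(1/K_0)=o(1)$ to $K_0^{-1}\E[e^{z_t};d<a]$. By \eqref{eq:girs} with $y=L+s(t)-a$, the upper boundary contributes at most
\[
C\hat\PP_{t,y}(\tau_b<\tau_s)\le C\hat\PP_{t,y}(\tau_b\le1)+C\,\PP\Big(\max_{[0,1]}Y\le2\omega_q(1)\Big)\le o(1)+C\omega_q(1).\qedhere
\]
\end{proof}

The second estimate says that the contraction boundary alone cannot sustain a small oscillation, however strong the price impact is.

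\begin{lem}\label{lem:rigid}
For every $A_0>0$ there is $\epsilon_0\in(0,1/2)$ with the following property. Let $\lambda_n\uparrow1$, let $\zeta_n\in C_b(\R)$ satisfy $\|\zeta_n\|\le\epsilon_0$, and let $A_n:\R\to[0,A_0]$ have Lipschitz constants tending to zero. Put $s_n=s[\log(1+\zeta_n)]$, computed with $\lambda_n$. If
\begin{equation}\label{eq:resid}
\big\|\zeta_n-A_n(1-\cC[s_n])\big\|\to0,
\end{equation}
then $\|\zeta_n\|\to0$.
\end{lem}

\begin{proof}
\emph{Step 1. An equation for the boundary.} Let $\ee$ be an independent exponential time with rate $r$, and let $\bar Z=\max_{[0,\ee]}Z$. This variable is integrable because $r>\delta$. Define
\[
\cV[q,s](t)=\E\Big[Z_\ee^\alpha\exp\Big(q(t+\ee)+\max_{0\le v\le\ee}\big(Y_v-s(t+v)\big)\Big)\Big].
\]
Start the optimal process at $L+s(t)$ at time $t$, and restart $Y$ and $Z$ at that time. By \eqref{eq:foc}, the quantity $\E[Z_\ee e^{q(t+\ee)+L-z_{t+\ee}}]$ equals $rp(1-\lambda)e^L/c_1$, which depends on neither $t$ nor $q$. If the lower boundary is removed, this expectation becomes $\cV[q,s[q]](t)$. Both integrands are at most $C\bar Z$, and they agree unless $Y$ oscillates by at least $L-2M$ on $[0,\ee]$. Hence
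\begin{equation}\label{eq:V}
\cV[q,s[q]]=\cV[0,0]+o(1).
\end{equation}
Without the error term, this is an integral equation of the type derived in \cite{Fe}.

\emph{Step 2. A continuity estimate for $\cC$.} Let $\|s\|\le1$, and put
\[
I_t[s]=\min_{t'\le t}\big(s(t')+Y_{t'}\big)-Y_t,\qquad d_t=I_t[s]-I_t[0].
\]
Then $|d_t|\le\|s\|$ and $\eta(\cC[s](t)-1)=\E[e^{(1-\eta)I_t[0]}(e^{(1-\eta)d_t}-1)]$. While $I_t[0]<-2\|s\|$, neither running minimum moves, so $d_t$ is constant. Since $I[0]$ is stationary,
\begin{equation}\label{eq:Cmod}
|\cC[s](t+h)-\cC[s](t)|\le C\|s\|\Big(\E\big|I_h[0]-I_0[0]\big|+\PP\big(\max_{[0,h]}I[0]\ge-2\|s\|\big)\Big).
\end{equation}
The process $I[0]$ is continuous and $-I_0[0]$ is exponential. So the bracket tends to zero as $(h,\|s\|)\to0$.

\emph{Step 3. Linearization.} Suppose that no $\epsilon_0$ works. A diagonal choice gives a single sequence with $0<\epsilon_n:=\|\zeta_n\|\to0$, along which the Lipschitz constants of $A_n$ vanish and the errors in \eqref{eq:resid} and \eqref{eq:V} are $o(\epsilon_n)$. After time shifts, $|\zeta_n(0)|\ge\epsilon_n/2$.

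By Lemma \ref{lem:walls}, $\|s_n\|\le2\epsilon_n$ and $\omega_{s_n}\le2\omega_{\zeta_n}$. By \eqref{eq:resid} and \eqref{eq:Cmod}, $\limsup_n\omega_{\zeta_n}(h)/\epsilon_n\to0$ as $h\downarrow0$. Along a subsequence, therefore, $\zeta_n/\epsilon_n\to\hat\zeta$, $s_n/\epsilon_n\to\hat s$ and $(1-\eta)A_n\to A$, locally uniformly. Here $\hat\zeta$ and $\hat s$ are bounded and continuous, $\hat\zeta(0)\ne0$, and $A\ge0$ is a constant.

Let $G_\infty$ and $G$ be the almost surely unique times at which $Y$ attains its maximum on $[0,\infty)$ and on $[0,\ee]$. Let $\pi_1$ be the law of $G_\infty$ under the density $\eta^{-1}e^{-(1-\eta)Y_{G_\infty}}$. Let $\pi_2$ and $\pi_3$ be the laws of $G$ and $\ee-G$ under the density proportional to $\bar Z(Z_\ee/\bar Z)^\alpha$. By the Wiener--Hopf factorization \cite[Ch.~6]{Ky}, the pairs $(G,\bar Z)$ and $(\ee-G,Z_\ee/\bar Z)$ are independent, and the three laws have the Laplace transforms
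\[
\tilde\pi_1(\vartheta)=\frac\beta{n(\vartheta)+(1-\eta)\beta},\qquad
\tilde\pi_2(\vartheta)=\frac{n(r)-1}{n(r+\vartheta)-1},\qquad
\tilde\pi_3(\vartheta)=\frac{\alpha-m(r)}{\alpha-m(r+\vartheta)},
\]
where $n(\vartheta),m(\vartheta)=\eta\beta/2\pm\sqrt{\eta^2\beta^2/4+2\vartheta/\gamma^2}$.

The first variation of a maximum attained at a single point is the value of the perturbation at that point. Divide \eqref{eq:resid} and \eqref{eq:V} by $\epsilon_n$ and use dominated convergence. Writing $\check\pi$ for the reflection of $\pi$ in the origin, we obtain
\[
\hat\zeta=-A\,\pi_1*\hat s,\qquad \check\pi_2*\hat s=\check\pi_2*\check\pi_3*\hat\zeta.
\]
Thus $(\check\pi_2+A\,\check\pi_2*\check\pi_3*\pi_1)*\hat s=0$. This kernel is in $L^1$, since $\pi_2$ has a density. Its Fourier transform is
\[
\tilde\pi_2(-\vartheta)\big(1+A\,\tilde\pi_3(-\vartheta)\,\tilde\pi_1(\vartheta)\big),\qquad\vartheta\in i\R.
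\]
Both $\tilde\pi_3(-\vartheta)$ and $\tilde\pi_1(\vartheta)$ have positive real part, so their product is never a negative number. Hence the transform has no zero. Wiener's Tauberian theorem \cite[Ch.~9]{Ru} gives $\hat s=0$. Then $\hat\zeta=0$, a contradiction.
\end{proof}

\section{Periodic solutions to the MFG}\label{sec:cycles}

\subsection{The limiting cobweb equation}

By the homogeneity of $\cS$, it suffices to solve \eqref{eq:price} with $a_0=1$. We use this normalization in this subsection and in the proofs of Theorem \ref{thm:main} and Proposition \ref{prop:local}. For $0<\eta<1$ and $B>0$, define $\varphi(B)\in(0,1)$ and $f(B)$ by
\begin{equation}\label{eq:phi}
\varphi(B)+kB\,\varphi(B)^{1-\eta}=1,\qquad f(B)=\varphi(B)^\eta.
\end{equation}
Both functions are smooth and strictly decreasing, and
\begin{equation}\label{eq:elast}
-\frac{Bf'(B)}{f(B)}=\frac{\eta\,kB/f(B)}{1+(1-\eta)\,kB/f(B)}.
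\end{equation}
The fixed point of $f$ is $B_*=(\rho^*)^\eta$, and $|f'(B_*)|>1$ exactly when $k(2\eta-1)>1$.

A two-cycle of $f$ has the form $B_\pm=\rho_\pm^\eta$ with $\rho_+/\rho_-=e^{2w}>1$. Substitution in \eqref{eq:phi} gives precisely \eqref{eq:levels}. Put $\eta'=2\eta-1$. If $\eta'>0$, the ratio $\sinh w/\sinh\eta'w$ increases from $1/\eta'$ to infinity. So $f$ has exactly one two-cycle if $k\eta'>1$, and none otherwise. On the two-cycle, \eqref{eq:elast} gives
\begin{equation}\label{eq:stable}
f'(B_+)f'(B_-)=\frac{\eta^2k^2}{1+2(1-\eta)k\cosh2\eta w+(1-\eta)^2k^2}<1.
\end{equation}
Indeed, with $k=\sinh w/\sinh\eta'w$, the denominator exceeds the numerator by
\[
\sinh^2w\,(\coth w-\eta'\coth\eta'w)(\coth w+\coth\eta'w),
\]
which is positive because $x\coth x$ is increasing.

For the rest of this subsection we assume \eqref{eq:hyp}. We first construct the transitions between the two phases. The method is minimization over monotone profiles, as in \cite{AB}.

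\begin{lem}\label{lem:front}
There are smooth functions $U$ and $V$, with $U'>0>V'$ and $U(\pm\infty)=V(\mp\infty)=B_\pm$, such that
\[
U=g*f(V),\qquad V=g*f(U).
\]
\end{lem}

\begin{proof}
The map $f$ sends $\mathcal J=[B_-,B_+]$ onto itself. Let $\Phi'=-f^{-1}$ on $\mathcal J$. For $B\in\mathcal J$, the strictly convex function $a\mapsto\Phi(a)+aB$ has its minimum at $f(B)$. Let $\Psi(a,a')=\Phi(a)+\Phi(a')+aa'$, with the additive constant in $\Phi$ chosen so that $\min_{\mathcal J^2}\Psi=0$. A zero of $\Psi$ satisfies $a=f(a')$ and $a'=f(a)$. The point $(B_*,B_*)$ is a saddle, since $|f'(B_*)|>1$. So the zeros are $(B_+,B_-)$ and $(B_-,B_+)$.

Consider the pairs $(F_1,F_2)$ with $F_1$ nondecreasing from $B_-$ to $B_+$ and $F_2$ nonincreasing from $B_+$ to $B_-$. Put
\[
\mathcal E=\int\Psi(F_1,F_2)\,dt+\frac12\iint g(t-t')\,|F_1(t)-F_1(t')|\,|F_2(t)-F_2(t')|\,dt\,dt'.
\]
This is finite for step functions. Translate a minimizing sequence so that $F_1-F_2$ changes sign at $0$. By Helly's theorem and Fatou's lemma, a subsequence converges to a monotone pair whose energy is at most the infimum. Its limits at $\pm\infty$ are zeros of $\Psi$, and the sign condition identifies them. So the pair belongs to the class and is a minimizer.

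Since $F_2$ is bounded and monotone, $\iint g(t-t')|F_2(t)-F_2(t')|\,dt\,dt'<\infty$. By Fubini's theorem,
\[
\mathcal E=\int\big[\Phi(F_1)+F_1\,(g*F_2)+\Phi(F_2)\big]dt.
\]
The function $f(g*F_2)$ is an admissible replacement for $F_1$, and it is the unique pointwise minimizer of the integrand. Hence $F_1=f(g*F_2)$ almost everywhere. Likewise $F_2=f(g*F_1)$. Take $U=g*F_1$ and $V=g*F_2$.
\end{proof}

Fix such a pair. For large $H$, let $X_H$ be the space of continuous $2H$-periodic functions, and define $B_H\in X_H$ by
\[
B_H=\max\{U,V(\cdot+H)\}\ \text{ on }[-H,0],\qquad B_H=\min\{U,V(\cdot-H)\}\ \text{ on }[0,H].
\]
These functions are uniformly Lipschitz. As $H\to\infty$, both $B_H-U$ and $B_H(\cdot+H)-V$ tend to zero uniformly on $[-3H/4,3H/4]$. Give $X_H\times\R$ the maximum norm, and let $\mathcal O_\epsilon$ be the open ball of radius $\epsilon$ around $(B_H,0)$. Define
\[
\cN_H(B,\theta)=\big(B-(g*f(B))(\cdot-H-\theta),\ B(0)-U(0)\big).
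\]
This is a compact perturbation of the identity. The unknown $\theta$ will adjust the period, and the second component fixes the phase.

\begin{lem}\label{lem:degree}
There is $c_*>0$ such that, for all small $\epsilon>0$ and all $H\ge H_0(\epsilon)$, we have $\|\cN_H\|\ge c_*\epsilon$ on $\partial\mathcal O_\epsilon$ and $\deg(\cN_H,\mathcal O_\epsilon,0)=\pm1$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:front}, $\cN_H(B_H,0)\to0$. The second derivatives of $\cN_H$ are bounded uniformly in $H$. It therefore suffices to show that the derivative at $(B_H,0)$ is bounded below, uniformly for large $H$. Taylor's formula then gives the estimate, and also an admissible linear homotopy to this derivative, which is invertible by the Fredholm alternative.

Suppose instead that $H=H_n\to\infty$, $\max(\|h_n\|,|\theta_n|)=1$, $h_n(0)\to0$ and
\begin{equation}\label{eq:lin}
\big\|h_n-(g*(f'(B_H)h_n))(\cdot-H)+\theta_n(g'*f(B_H))(\cdot-H)\big\|\to0.
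\end{equation}
Up to a vanishing error, the $h_n$ are uniformly Lipschitz. Along a subsequence, $\theta_n\to\theta$, $h_n\to h$ and $h_n(\cdot+H)\to\tilde h$ locally uniformly, where
\[
h=g*(f'(V)\tilde h)-\theta U',\qquad \tilde h=g*(f'(U)h)-\theta V'.
\]
Multiply these equations by the integrable functions $f'(U)U'$ and $f'(V)V'$, integrate, and add. Since $g*(f'(U)U')=V'$ and $g*(f'(V)V')=U'$, the result is
\[
\theta\int\big[f'(U)U'^2+f'(V)V'^2\big]=0.
\]
So $\theta=0$, and therefore $|h|\le g*|f'(V)\tilde h|$ and $|\tilde h|\le g*|f'(U)h|$. Integrating against $|f'(U)U'|$ and $|f'(V)V'|$ gives
\[
\int|f'(U)U'h|\le\int|f'(V)V'\tilde h|\le\int|f'(U)U'h|.
\]
Both pointwise inequalities are thus equalities. Since $h(0)=0$ and $g>0$, we get $\tilde h=0$, and then $h=0$.

It follows that there are points $t_n$ with $|h_n(t_n)|=1$ whose distance from $H_n\mathbb Z$ tends to infinity. Take limits in \eqref{eq:lin} around $t_n$ and $t_n+H_n$. We obtain a bounded function $h_\infty\ne0$ with $h_\infty=f'(B_+)f'(B_-)\,g*g*h_\infty$. This contradicts \eqref{eq:stable}.
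\end{proof}

\subsection{Existence of cycles}

\begin{thm}\label{thm:main}
Fix $\alpha,\delta,\gamma,r,c,p,a_0$ and $k$ such that $r>\delta$ and \eqref{eq:hyp} holds, that is,
\[
\alpha<\frac{2\delta}{\gamma^2}<\frac{1+\alpha}2,\qquad k>\frac1{2\eta-1}.
\]
For each $\lambda$, put $a_1=k/K$. For every $\epsilon>0$ there are $H_0<\infty$ and $\lambda_0<1$ with the following property. For each $\lambda\in(\lambda_0,1)$ and each odd integer $j$ with $1\le j\le T/(H_0D)$, some compactly supported initial distribution admits a cycle whose minimal period $P$ and price $\rho$ satisfy
\begin{gather*}
|jP-2T|\le\epsilon D,\\
\big|\rho_t-a_0\varphi(U(t/D))\big|+\big|\rho_{t+P/2}-a_0\varphi(V(t/D))\big|\le\epsilon\qquad\text{for }|t|\le P/4.
\end{gather*}
\end{thm}

Here $a_0\varphi(U)$ decreases from $\rho_+$ to $\rho_-$, and $a_0\varphi(V)$ increases from $\rho_-$ to $\rho_+$. Since $D/T\to0$, the case $j=1$ is the square wave described in the introduction. The number of admissible values of $j$ grows like $\sqrt L$.

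\begin{proof}
We choose in turn a small $\epsilon_1$, a much smaller $\epsilon_2$, a large $H_0\ge H_0(\epsilon_1)$, and finally $\lambda_0$. The constants $C$ below do not depend on these choices or on $j$. Put $H=T/(jD)\ge H_0$ and
\[
\Omega=\mathcal O_{\epsilon_1}\times\{\zeta\in X_H:\|\zeta\|<\epsilon_2\}.
\]

\emph{Step 1. A homotopy.} For $(B,\theta,\zeta)\in\overline\Omega$, define a unit of time and a price path by
\[
D_\theta=\frac T{jH+\theta},\qquad e^{q(t)}=\varphi\big(B(t/D_\theta)\big)\big(1+\zeta(t/D_\theta)\big).
\]
Then $\|q\|\le C$, $D/D_\theta=1+\theta D/T=1+o(1)$, and $q$ has period $P=2HD_\theta$. Since $j$ is odd,
\begin{equation}\label{eq:shift}
T/D_\theta\equiv H+\theta\pmod{2H}.
\end{equation}
The functions $\mathsf B=\cB[q](D_\theta\,\cdot)$ and $\mathsf S=\cS[q](D_\theta\,\cdot)$ belong to $X_H$. For $\kappa\in[0,1]$, set
\begin{gather*}
\tilde B=\kappa\,\mathsf B+(1-\kappa)(g*f(B))(\cdot-H-\theta),\\
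\cT_\kappa(B,\theta,\zeta)=\Big(\tilde B,\ \ \theta-B(0)+U(0),\ \ \kappa k\,\frac{\mathsf B\,\varphi(\tilde B)^{1-\eta}-\mathsf S}{\varphi(\tilde B)}\Big).
\end{gather*}
This map is jointly continuous, by Lemma \ref{lem:factor} and \eqref{eq:Slocal}. At a fixed point of $\cT_1$ we have $B=\mathsf B$, and \eqref{eq:phi} gives $\varphi(B)(1+\zeta)=1-k\mathsf S$. So $q$ then solves \eqref{eq:price}.

\emph{Step 2. The degree is defined.} For $E\subset\overline\Omega$, let
\[
\mathfrak m(E)=\lim_{h\downarrow0}\ \sup_{(B,\theta,\zeta)\in E}\max\{\omega_B(h),\omega_\zeta(h)\},
\]
and define $\mathfrak m$ in the same way for other bounded sets. The Hausdorff measure of noncompactness lies between $\mathfrak m/2$ and $\mathfrak m$. By Lemma \ref{lem:factor}, $\mathsf B$ and $\tilde B$ are $C$-Lipschitz, and they take values in $[1/C,C]$. On $\overline\Omega$ we have $\omega_q(1)\le C(\epsilon_1+\epsilon_2)+o(1)$. So Lemma \ref{lem:mod} gives
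\[
\mathfrak m\Big(\bigcup_\kappa\cT_\kappa(E)\Big)\le C\big(\epsilon_1+\epsilon_2+o(1)\big)\,\mathfrak m(E)\le\tfrac14\,\mathfrak m(E).
\]
Thus the homotopy reduces the measure of noncompactness by at least one half. For such homotopies, the degree of $I-\cT_\kappa$ extends the Leray--Schauder degree, and it is constant in $\kappa$ provided that no fixed point lies on $\partial\Omega$ \cite[\S9]{De}.

\emph{Step 3. There is no fixed point on $\partial\Omega$.} At a fixed point of $\cT_\kappa$, the function $B=\tilde B$ is $C$-Lipschitz and $B(0)=U(0)$. So Lemma \ref{lem:scales} applies with $\bar q=\log\varphi(B(\cdot/D_\theta))$. By \eqref{eq:slow} and \eqref{eq:shift},
\[
\|\cN_H(B,\theta)\|=\kappa\,\big\|\mathsf B-(g*f(B))(\cdot-H-\theta)\big\|\le C\epsilon_2+o(1)<c_*\epsilon_1.
\]
By Lemma \ref{lem:degree}, $(B,\theta)\notin\partial\mathcal O_{\epsilon_1}$.

In the original time variable, put $\zeta_1=\zeta(\cdot/D_\theta)$. By \eqref{eq:fast}, the third equation reads
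\[
\zeta_1=A\,\big(1-\cC[s[\log(1+\zeta_1)]]\big)+o(1),\qquad A=\kappa k\,\cB[q]\,e^{-\eta\bar q}.
\]
Here $0\le A\le C$, and $A$ is $C/\sqrt L$-Lipschitz. Take $\epsilon_2$ below the corresponding $\epsilon_0$ of Lemma \ref{lem:rigid}. That lemma excludes any sequence of fixed points with $\lambda\uparrow1$ and $\|\zeta\|=\epsilon_2$, whatever the values of $j$ and $\kappa$. Hence $\|\zeta\|<\epsilon_2$ if $\lambda_0$ is close enough to $1$.

\emph{Step 4. Conclusion.} We have $(I-\cT_0)(B,\theta,\zeta)=(\cN_H(B,\theta),\zeta)$, which has degree $\pm1$ by Lemma \ref{lem:degree}. So $\cT_1$ has a fixed point in $\Omega$. For it, $jP=2T/(1+\theta D/T)$, and hence $|jP-2T|\le4\epsilon_1D$. The estimate on $\rho$ follows from $\|B-B_H\|<\epsilon_1$, $\|\zeta\|<\epsilon_2$, the form of $B_H$, and $D_\theta/D\to1$.

We may assume that $\epsilon$ is small and $H_0$ is large. Then $\rho$ is close to $\rho_-$ at $P/4$ and close to $\rho_+$ on $[7P/12,3P/4]$. In particular it is not constant, and it has no period in $[P/3,P/2]$. Every $P/n$ with $n\ge2$ has a multiple in that interval, so $P$ is the minimal period.
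\end{proof}

\subsection{Sharpness of the thresholds and the monotone case}

\begin{cor}\label{cor:sharp}
Let $\alpha\in(0,1)$ and $k>0$. There exist parameters satisfying $r>2\delta+\gamma^2$ and $a_1K=k$, and an initial distribution, for which the game has a cycle, if and only if $k>1$.
\end{cor}

\begin{proof}
Necessity is Theorem \ref{thm:sub}. If $k>1$, choose $\eta\in((1+1/k)/2,1)$ and $\gamma>0$. Put $\delta=\gamma^2(1-\eta\beta)/2$, take any $r>2\delta+\gamma^2$, and apply Theorem \ref{thm:main}.
\end{proof}

As $k\downarrow1/(2\eta-1)$, the levels $\rho_\pm$ merge with $\rho^*$. Below this threshold, no oscillation near $\rho^*$ survives the limit $\lambda\uparrow1$.

\begin{prop}\label{prop:local}
Fix all parameters except $\lambda$ and $a_1=k/K$, with $0<\eta<1$ and $k(2\eta-1)\le1$. There is $\epsilon>0$ such that any sequence of cycles with $\lambda_n\uparrow1$ and $\|\rho^n-\rho^*\|\le\epsilon$ satisfies $\|\rho^n-\rho^*\|\to0$.
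\end{prop}

\begin{proof}
Put $B_n=\cB[\log\rho^n]$ and write $\rho^n=\varphi(B_n)(1+\zeta_n)$. Then $\|B_n-B_*\|\le C\epsilon$ by Lemma \ref{lem:walls}, and so $\|\zeta_n\|\le C\epsilon$. By \eqref{eq:price}, \eqref{eq:fast} and \eqref{eq:phi}, condition \eqref{eq:resid} holds with $A_n=kB_n/f(B_n)$. Hence $\|\zeta_n\|\to0$ if $\epsilon$ is small.

Let $\underline B\le\overline B$ be subsequential limits of $\min B_n$ and $\max B_n$. By \eqref{eq:slow}, $\overline B\le f(\underline B)$ and $\underline B\ge f(\overline B)$. Thus $\underline B\le B_*$ and $\underline B\ge f(f(\underline B))$. Since $f$ has no two-cycle and $f(f(0+))>0$, we have $f(f(B))>B$ on $(0,B_*)$. So $\underline B=B_*$, and then $\overline B=B_*$.
\end{proof}

\begin{cor}\label{cor:mono}
Let $\alpha=1/2$. Each cycle of Theorem \ref{thm:main} is the only solution with its initial distribution. In particular, no solution from that distribution has a convergent price.
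\end{cor}

\begin{proof}
This is the monotonicity argument of \cite{LL}. Adding the optimality inequalities of two solutions $(\xi,\rho)$ and $(\tilde\xi,\tilde\rho)$ gives
\[
0\le\int_0^\infty e^{-rt}(\rho_t-\tilde\rho_t)\,\E\big[\sqrt{x_t}-\sqrt{\tilde x_t}\big]dt=-\frac1{a_1}\int_0^\infty e^{-rt}(\rho_t-\tilde\rho_t)^2dt.
\]
So the prices agree, and Lemma \ref{lem:opt} applies.
\end{proof}

For example, take $\alpha=1/2$, $\gamma=0.4$, $\delta=0.05$, $a_0=21$, $k=5/2$ and any $r>\delta$. Then $\eta=3/4$ and $e^w=4$. The stationary price is $\rho^*=6$. As $\lambda\uparrow1$, the price of the cycle alternates between $\rho_-=1$ and $\rho_+=16$.

\section{Conclusion and remarks}

The contraction constant of \cite{CG} has a meaning for the game with a spot price: $k\le1$ is the weakest condition on $k$ alone that excludes cycles. Beyond it, the Pareto tail of the capacity distribution can act as a production lag, and rational companies can follow a cobweb cycle even when the equilibrium is unique.

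The results have several limits. Theorem \ref{thm:main} is asymptotic. It gives no explicit $\lambda_0$, and it holds $k$ fixed, so that $a_1\to0$ as $\lambda\uparrow1$. Holding $a_1$ fixed would correspond to $k\to\infty$, which our estimates do not cover. Proposition \ref{prop:local} does not exclude large cycles for $1<k\le1/(2\eta-1)$. We have not studied existence for arbitrary initial distributions, nor whether the cycles attract nearby ones. The monotone case $\alpha=1/2$ is the natural place to begin with the last question.

\begin{thebibliography}{99}\small

\bibitem{ABF} R.~A\"id, M.~Basei and G.~Ferrari. A stationary mean-field equilibrium model of irreversible investment in a two-regime economy. \emph{Oper. Res.} 73, 2025.

\bibitem{AB} G.~Alberti and G.~Bellettini. A nonlocal anisotropic model for phase transitions I: the optimal profile problem. \emph{Math. Ann.} 310, 1998.

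\bibitem{AZ} P.~K. Asea and P.~J. Zak. Time-to-build and cycles. \emph{J. Econom. Dynam. Control} 23, 1999.

\bibitem{BN} J.~Benhabib and K.~Nishimura. The Hopf bifurcation and the existence and stability of closed orbits in multisector models of optimal economic growth. \emph{J. Econom. Theory} 21, 1979.

\bibitem{BF} A.~Bensoussan and A.~Friedman. Nonlinear variational inequalities and differential games with stopping times. \emph{J. Funct. Anal.} 16, 1974.

\bibitem{BL} A.~Bensoussan and J.-L. Lions. \emph{Applications of Variational Inequalities in Stochastic Control}. North-Holland, 1982.

\bibitem{BKR} K.~Burdzy, W.~Kang and K.~Ramanan. The Skorokhod problem in a time-dependent interval. \emph{Stochastic Process. Appl.} 119, 2009.

\bibitem{CFFG} A.~Calvia, S.~Federico, G.~Ferrari and F.~Gozzi. Existence and uniqueness results for a mean-field game of optimal investment. arXiv:2404.02871.

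\bibitem{CDGL} L.~Campi, T.~De Angelis, M.~Ghio and G.~Livieri. Mean-field games of finite-fuel capacity expansion with singular controls. \emph{Ann. Appl. Probab.} 32, 2022.

\bibitem{CDF} H.~Cao, J.~Dianetti and G.~Ferrari. Stationary discounted and ergodic mean field games with singular controls. \emph{Math. Oper. Res.} 48, 2023.

\bibitem{CG} H.~Cao and X.~Guo. MFGs for partially reversible investment. \emph{Stochastic Process. Appl.} 150, 2022. arXiv:1908.10916.

\bibitem{CP} P.~Cardaliaguet and A.~Porretta. Long time behavior of the master equation in mean field game theory. \emph{Anal. PDE} 12, 2019.

\bibitem{CDMP} S.-N. Chow, O.~Diekmann and J.~Mallet-Paret. Stability, multiplicity and global continuation of symmetric periodic solutions of a nonlinear Volterra integral equation. \emph{Japan J. Appl. Math.} 2, 1985.

\bibitem{Ci} M.~Cirant. On the existence of oscillating solutions in non-monotone mean-field games. arXiv:1711.08047.

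\bibitem{CN} M.~Cirant and L.~Nurbekyan. The variational structure and time-periodic solutions for mean-field games systems. arXiv:1804.08943.

\bibitem{CiP} M.~Cirant and A.~Porretta. Long time behaviour and turnpike solutions in mildly non-monotone mean field games. arXiv:2101.09965.

\bibitem{DAF} T.~De Angelis and G.~Ferrari. A stochastic partially reversible investment problem on a finite time-horizon: free-boundary analysis. \emph{Stochastic Process. Appl.} 124, 2014.

\bibitem{De} K.~Deimling. \emph{Nonlinear Functional Analysis}. Springer, 1985.

\bibitem{DFT} J.~Dianetti, G.~Ferrari and I.~Tzouanas. Ergodic mean-field games of singular control with regime-switching. arXiv:2307.12012.

\bibitem{Ez} M.~Ezekiel. The cobweb theorem. \emph{Quart. J. Econom.} 52, 1938.

\bibitem{Fe} G.~Ferrari. On an integral equation for the free-boundary of stochastic, irreversible investment problems. \emph{Ann. Appl. Probab.} 25, 2015.

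\bibitem{FLRS} G.~Ferrari, J.~Lempa, N.~Rodosthenous and H.~Saarinen. Stationary ergodic mean-field games of constrained singular controls. arXiv:2610.13544.

\bibitem{FH} G.~Fu and U.~Horst. Mean field games with singular controls. \emph{SIAM J. Control Optim.} 55, 2017.

\bibitem{GLLM} X.~Gabaix, J.-M. Lasry, P.-L. Lions and B.~Moll. The dynamics of inequality. \emph{Econometrica} 84, 2016.

\bibitem{GP} X.~Guo and H.~Pham. Optimal partially reversible investment with entry decision and general production function. \emph{Stochastic Process. Appl.} 115, 2005.

\bibitem{Ky} A.~E. Kyprianou. \emph{Fluctuations of L\'evy Processes with Applications}, 2nd ed. Springer, 2014.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.} 2, 2007.

\bibitem{Lu} E.~G.~J. Luttmer. Slow convergence in economies with organization capital. Federal Reserve Bank of Minneapolis Staff Report 585, 2019.

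\bibitem{MPN} J.~Mallet-Paret and R.~D. Nussbaum. Global continuation and asymptotic behaviour for periodic solutions of a differential-delay equation. \emph{Ann. Mat. Pura Appl.} 145, 1986.

\bibitem{Ru} W.~Rudin. \emph{Functional Analysis}, 2nd ed. McGraw-Hill, 1991.

\bibitem{Sa} S.~Saks. \emph{Theory of the Integral}, 2nd ed. Warsaw, 1937.

\bibitem{Si} D.~Siegmund. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. \emph{Ann. Probab.} 4, 1976.

\end{thebibliography}
\end{document}
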